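\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Trading Slack for Violation in Multiple Inequality Tests:\\
The Exact Detection Boundary for Independent Normal Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the local power function of the smoothed indicator test of Chen and Szroeter, a unit of slack in one inequality cancels a unit of violation in another. This paper determines how far any test can escape that cancellation when $p$ inequalities are tested on independent unit-variance normal estimates and $p\to\infty$. If total slack is at most $R$ times total violation, the smallest uniformly detectable violation has order $\sqrt p$ for $R<1$, $p^{3/4}$ for $R=1$, and $p/(\log p)^{3/2}$ for every fixed $R>1$. For violations $o(p^{3/4})$, the Chen--Szroeter power function, floored at the nominal level, is the maximin envelope. For every bound on net slack of larger order than $\sqrt p$, we find the detection threshold with its exact constant, which is given by a planar obstacle problem. When the bound is $t\sqrt p$, with $t\to\infty$ and $\log t=o(\log p)$, the threshold is asymptotic to $2^{-13/4}(3\pi)^{3/4}p^{3/4}t^{1/2}(\log t)^{-3/4}$. The envelope and the order of the threshold extend to well-conditioned correlation matrices.\bigskip

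\textbf{KEYWORDS}: Multiple inequalities, Local power, Sum of negative parts, Maximin test, Detection boundary, Obstacle problem\bigskip

\textbf{JEL SUBJECT AREA}: C1, C4
\end{abstract}

\section{Introduction}

This paper studies the power available for testing that all $p$ elements of a vector $c$ are non-negative. An alternative has a total \emph{violation} $N$, the sum of the negative parts of its elements, and a total \emph{slack} $S$, the sum of the positive parts. Chen and Szroeter (2012) obtain a test with normal critical values by smoothing the sample analogue of $N$. Near the origin, however, the limiting power of their equally weighted test depends only on the \emph{net slack} $S-N$. The test is unbiased against their ``core'' alternatives, which have no slack there, and biased as soon as $S>N$. They point out this trade-off and observe that other tests are locally biased too. We ask whether a different test could trade slack for violation on better terms than one for one.\medskip

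We give three answers in the Gaussian experiment that underlies their local analysis. First, the one-for-one rate is optimal in two senses. For fixed $p$, a non-trivial test that is unbiased in all core directions is biased in half of all directions (Theorem 1). For large $p$ and well-conditioned correlations, the Chen--Szroeter power function, floored at the nominal level, is the most that any test can guarantee against violations $o(p^{3/4})$. The exponent $3/4$ is sharp (Theorem 2).\medskip

Second, we find how much violation is needed to overcome a given net slack. For independent estimates and any bound $\tau\gg\sqrt p$ on $S-N$, Theorem 3 gives a threshold $n^*(\tau)$. Maximin power tends to the nominal level at $(1-\delta)n^*(\tau)$ and to one at $(1+\delta)n^*(\tau)$. This is our main result. Its constant comes from an extremal problem for subharmonic functions, which we solve in closed form for $\tau=p^{1/2+o(1)}$.\medskip

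Third, the difficulty of the problem jumps exactly where the smoothed indicator test becomes biased (Theorem 4). With independent estimates and $S\le0.99N$, a violation of order $\sqrt p$ can be detected. If only $S\le1.01N$ is known, every test needs order $p/(\log p)^{3/2}$.\medskip

Earlier work bears on these results as follows. Lehmann (1952) used analyticity to rule out non-trivial unbiased tests of an orthant, and Theorem 1 is a short variation on his argument. Andrews (2012) showed that tests which are similar on the boundary have poor power. D\"umbgen (1995) minimized bias among monotone tests. Armstrong (2014) and Chernozhukov, Chetverikov and Kato (2019) give minimax results for the largest single violation. Wei, Wainwright and Guntuboyina (2019) treat alternatives without slack in Euclidean distance.\medskip

Two lines of work are closest to Theorem 3. Building on Juditsky and Nemirovski (2002), Blanchard, Carpentier and Gutzeit (2018, Theorem 3.6) place the Euclidean separation rate for the orthant between $\sqrt p/(\log p)^{3/2}$ and $\sqrt p$. They do not restrict slack, and their priors already give the order of our lower bound at the end point $\tau=\infty$. Kania, Manole, Wasserman and Balakrishnan (2025, Theorem 3.1), following Canonne, Jain, Kamath and Li (2022), test whether $c$ lies in an $\ell_1$ ball of radius $\tau$. Up to logarithmic factors they find the separations $p^{3/4}$, $\sqrt{p\tau}$ and $p$, the same powers as ours. Their test can be adapted to give our upper bound up to logarithms. Their lower bound does not transfer, since the ball is not contained in the orthant. To our knowledge the lower bounds under restricted slack, the jump at $S=N$, and the exact threshold are new.\medskip

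Several ideas in the proofs are borrowed. Random-sign priors are standard (Ingster and Suslina (2003)). Unbiased estimation of an analytic approximation to a non-smooth functional comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We obtain priors by convex duality, in the spirit of Polyanskiy and Wu (2019). The use of Green functions and obstacle problems follows weighted approximation theory (Saff and Totik (1997)).\medskip

Section 2 formulates the problem. Section 3 introduces the extremal constants and our tests. Section 4 gives the optimality results, Section 5 gives the detection boundary, and Section 6 concludes. Appendix A derives the constants and Appendix B contains the remaining proofs.

\section{Slack, Violation and Local Power}

\subsection{The Gaussian Experiment and the Sum Test}

We observe $X\sim N(c,V)$ in $\R^p$, where $V$ is a known positive definite correlation matrix. We test
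\[
H_0: c_j\ge0\text{ for all }j
\]
at a fixed level $\alpha\in(0,1)$, allowing randomization. Given $T$ independent $N(\mu,V)$ observations, $\sqrt T$ times their mean is sufficient and has this law with $c=\sqrt T\mu$. Our impossibility results therefore apply at every sample size to any test that is valid over a class containing these normal distributions.\medskip

Let $e_p$ be the vector of ones. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(\alpha)$. For fixed $p$, unit weights and $\mu=c/\sqrt T$, Theorem 4 of Chen and Szroeter (2012) shows that the power of their test tends to
\begin{equation}
\Phi\Big(z_\alpha-e_p'c\big/\sqrt{e_p'Ve_p}\Big). \label{cs}
\end{equation}
This is the exact power of the \emph{sum test}, which rejects when $e_p'X<z_\alpha\sqrt{e_p'Ve_p}$. With a positive weight vector $\theta$, the same formula holds with $\theta$ in place of $e_p$.

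\subsection{Maximin Power}

Write $x^\pm=\max(\pm x,0)$, $N(c)=\sum_jc_j^-$ and $S(c)=\sum_jc_j^+$, so that $e_p'c=S(c)-N(c)$. For $n>0$ define
\[
\cA(n,\tau)=\{c:N(c)\ge n,\ e_p'c\le\tau\},\qquad
\cB(n,R)=\{c:N(c)\ge n,\ S(c)\le RN(c)\}.
\]
The \emph{maximin power} $\Pi(\cA)$ is the supremum, over level $\alpha$ tests, of the infimum of power over the set $\cA$. Except in Theorem 1, limits are taken as $p\to\infty$, the quantities $n$, $\tau$ and $V$ may depend on $p$, and we assume:\bigskip

[V]\quad\emph{The eigenvalues of $V$ lie in a fixed interval $[\lambda,\lambda']\subset(0,\infty)$.}\bigskip

\noindent Necessarily $\lambda\le1$. For $V=I$ we take $\lambda=1$.

\section{Extremal Constants and Test Procedure}

Let $\R_+=[0,\infty)$. For complex $z=x+iy$, let $d(z)$ be the distance from $z$ to $\R_+$ and let $\iota(z)=|\im\sqrt z|$. Then $d(z)^2=(x^-)^2+y^2$ and $\iota(z)^2=(|z|-x)/2\le d(z)$. For $h\in[0,\infty]$ put
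\[
\psi_h(z)=\tfrac12\big(1+\min\{|z|^2,\ h+d(z)^2\}\big).
\]
Let $\cU_h$ be the class of subharmonic functions $u$ on the plane with $u\le\psi_h$ everywhere and $u\le0$ on $\R_+$. Define
\begin{equation}
U_h(z)=\sup_{u\in\cU_h}u(z),\qquad \kappa(h)=\lim_{b\downarrow0}U_h(-b)^2/b. \label{kappa}
\end{equation}
Appendix A shows that this limit exists, that $\kappa$ is continuous and non-decreasing on $[0,\infty]$, and that
\begin{equation}
8/9\le\kappa(h)\le\kappa(\infty)=32/(3\pi)^{3/2}\approx1.106. \label{kbounds}
\end{equation}

Our tests estimate $\sum_jF(c_j)$ for an entire function $F$ with the following properties. The constant $\gamma\in(0,1)$ is fixed, while $F$, $\Lambda>0$ and $m\in(0,1]$ may depend on $p$.\bigskip

[F1]\quad\emph{$F$ is real on $\R$ and non-negative on $\R_+$.}\medskip

[F2]\quad$|F(z)|\le\Lambda\exp\big(\tfrac\gamma2\min\{|z|^2,\ \log(1/m)+d(z)^2\}\big)$ \emph{for all $z$.}\bigskip

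\noindent Let $f(s)=\int F(s+iy)\phi(y)\,dy$ and $r=\sqrt{2\log p}$, and compute
\[
Q_0=\sum_j1\{X_j<-r\},\quad Q_1=\sum_jf(X_j)^21\{-r\le X_j<0\},\quad Q_2=\sum_jf(X_j)1\{X_j\ge-r\}.
\]
Given a sequence $K\to\infty$, we reject $H_0$ when
\begin{equation}
Q_0\ge1\quad\text{or}\quad Q_1>K\Lambda^2p\quad\text{or}\quad Q_2<-K\Lambda\sqrt p/2. \label{test}
\end{equation}

The statistic $Q_2$ estimates $\sum_jF(c_j)$, which is non-negative under $H_0$. The other two statistics catch alternatives at which that estimate is unreliable. A linear $F$ gives the one-for-one trade-off. To do better, $F$ must bend sharply at the origin while staying non-negative on $\R_+$, and this makes it large off the real axis and costly to estimate. The constant $\kappa$ measures how much bending is affordable.

\section{Optimality of the One-for-One Trade-off}

Call a test with power function $\beta$ \emph{unbiased in direction $c$} if $\beta(sc)\ge\alpha$ for all sufficiently small $s>0$. A direction is \emph{core} if all its elements are negative.

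\begin{theorem}[Directions of Unbiasedness]
Fix $p$ and a positive definite $V$. Suppose that a level $\alpha$ test has non-constant power and is unbiased in every core direction.

(1) For Lebesgue-almost every $c$, the test is unbiased in exactly one of the directions $c$ and $-c$.

(2) Any convex cone of unbiased directions that contains the core directions lies in a half-space $\{c:\theta'c\le0\}$ with $\theta\ge0$ and $\theta\ne0$.
\end{theorem}

In particular, for $p\ge2$ and $R>1$, no test with non-constant power is unbiased against all alternatives with $S\le RN$. Theorem 1 concerns the immediate neighbourhood of the origin. The next result shows how far out the trade-off persists.

\begin{theorem}[Maximin Power Envelope]
Assume [V] and let $\tau=t_0\sqrt{e_p'Ve_p}$ for a fixed real $t_0$.

(1) If $n/p^{3/4}\to0$, then $\Pi(\cA(n,\tau))\to\max\{\alpha,\Phi(z_\alpha-t_0)\}$.

(2) If $n/p^{3/4}\to\infty$, then $\Pi(\cA(n,\tau))\to1$.
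\end{theorem}

Theorem 5 of Chen and Szroeter (2012) shows that (\ref{cs}) cannot be exceeded on the ray through $-Ve_p$, where non-degenerate power requires $N=O(\sqrt p)$. By part (1), knowing that the violation is far larger, even of order $p^{0.74}$, does not raise the power that can be guaranteed at a given net slack.

\section{The Detection Boundary}

\subsection{A Given Bound on Net Slack}

Let $\tau\in(\sqrt p,\infty]$ and define
\begin{equation}
t=\frac{\min(\tau,p)}{\sqrt p},\qquad \ell=2\log t,\qquad h_p=\frac{\log(\sqrt p/t)}{\ell},\qquad a^2=\kappa(h_p)\,\ell^{3/2}. \label{par}
\end{equation}
The threshold is
\begin{equation}
n^*(\tau)=\frac p{a^2}\,H\Big(\frac{a^2\tau}p\Big),\qquad
H(x)=\max_{v>0}\Big(\frac{\cosh^2v}{4v^2}+\frac{\sinh^2v}{x}\Big)^{-1}. \label{nstar}
\end{equation}
The function $H$ is non-decreasing and continuous on $(0,\infty]$, and $H(x)/x$ is non-increasing. Also $H(\infty)<\infty$, $H(x)\le\sqrt x$, and $H(x)\sim\sqrt x$ as $x\to0$, as the choice $v^4=x/4$ shows.

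\begin{theorem}[Exact Detection Boundary]
Assume [V] and $\tau/\sqrt p\to\infty$, and fix $\delta\in(0,1)$.

(1) If $n\ge(1+\delta)n^*(\tau)$, there are tests, not depending on $V$, whose size tends to $0$ and whose power tends to $1$ uniformly on $\cA(n,\tau)$.

(2) If $n\le(1-\delta)\sqrt\lambda\,n^*(\tau)$, then $\Pi(\cA(n,\tau))\to\alpha$.

\noindent In particular, $n^*(\tau)$ is the exact threshold when $V=I$.
\end{theorem}

As long as $\tau=o(p/(\log p)^{3/2})$, we have $n^*(\tau)\sim\sqrt{p\tau}/a$. For $\tau=p^s$ with $1/2<s<1$ this reads
\[
n^*(\tau)\sim\kappa\Big(\frac{1-s}{2s-1}\Big)^{-1/2}\frac{p^{(1+s)/2}}{((2s-1)\log p)^{3/4}}.
\]
The regime nearest to the local analysis of Chen and Szroeter has $t\to\infty$ and $\log t=o(\log p)$. Then $h_p\to\infty$, and (\ref{kbounds}) gives the closed form
\[
n^*(t\sqrt p)\sim\frac{(3\pi)^{3/4}}{2^{13/4}}\;\frac{p^{3/4}\sqrt t}{(\log t)^{3/4}}.
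\]

\subsection{A Given Ratio of Slack to Violation}

\begin{theorem}[The Jump at Equal Slack and Violation]
Let $V=I$ and fix $R\in[0,\infty)$.

(1) If $R<1$ and $s>0$ is fixed, then $\Pi(\cB(s\sqrt p,R))\to\Phi(z_\alpha+(1-R)s)$. The sum test attains this limit.

(2) If $R=1$, then $\Pi(\cB(n,1))$ tends to $\alpha$ when $n/p^{3/4}\to0$ and to $1$ when $n/p^{3/4}\to\infty$.

(3) If $R>1$, let $n=yp/(\kappa(0)(\log p)^{3/2})$ with $y>0$ fixed, and put
\[
M(R)=\max_{v>0}\,4v^2\Big(1-\frac R{R-1}\tanh^2v\Big).
\]
Then $\Pi(\cB(n,R))$ tends to $\alpha$ when $y<M(R)$ and to $1$ when $y>M(R)$.
\end{theorem}

Since $M(R)>0$ for every $R>1$, any fixed improvement on the one-for-one rate raises the required violation to within a logarithmic factor of $p$.

\subsection{An Explicit Test}

The functions $F$ that attain the exact constant are not given in closed form. The order $n^*(\tau)\asymp\min\{\sqrt{p\tau}/a,\,p/a^2\}$ is attained by an elementary choice. With $a_0=(\log t)^{3/4}$ and $\mathrm{He}_k$ the monic Hermite polynomials, take
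\begin{equation}
F(z)=\frac4{a_0^2}\sin^2\frac{a_0\sqrt z}2,\qquad\text{so that}\qquad f(s)=2\sum_{k\ge1}\frac{(-a_0^2)^{k-1}}{(2k)!}\mathrm{He}_k(s). \label{explicit}
\end{equation}

\begin{theorem}[Explicit Test of Optimal Order]
Assume [V] and $\tau/\sqrt p\to\infty$. Apply (\ref{test}) with (\ref{explicit}), $\Lambda=4t^{3/4}$ and $K=t^{1/8}$. The size tends to $0$. If $n\ge5\min\{\sqrt{p\tau}/a_0,\ 2p/a_0^2\}$, the power tends to $1$ uniformly on $\cA(n,\tau)$.
\end{theorem}

\section{Conclusions}

The cancellation of violation by slack might look like a price paid for normal critical values. In the Gaussian experiment with many well-conditioned inequalities, every test suffers it in the worst case until total violation reaches order $p^{3/4}$. Beyond that point, (\ref{nstar}) gives the exact terms of the trade for independent estimates.\medskip

The results have limits. Our tests are shown to work under normality only, and they use the bound $\tau$. For correlated estimates, the constants in the two halves of Theorem 3 differ by the factor $\sqrt\lambda$. For finite $h$, we characterize $\kappa(h)$ by (\ref{kappa}) and bound it by (\ref{kbounds}), but have no closed form. We have not computed the limiting maximin power when $n\asymp p^{3/4}$ and $\tau=O(\sqrt p)$.

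\appendix

\section{Derivation of the Constants $\kappa(h)$}

Standard facts about subharmonic functions can be found in Ransford (1995). In both appendices $C$ denotes a finite constant that may change from line to line and depends only on quantities declared fixed.

\begin{lemma}[The Extremal Functions]\label{ext}
For $h\in[0,\infty]$ the following hold.

(1) $U_h\in\cU_h$, $U_h\ge0$, and $U_h(z)=(\sqrt{\kappa(h)}+o(1))\,\iota(z)$ as $z\to0$.

(2) If $h<\infty$, then $U_h(z)\le C(1+h)\sqrt{d(z)}$ whenever $d(z)\le1$.

(3) $\kappa$ is non-decreasing and continuous on $[0,\infty]$ and satisfies (\ref{kbounds}).
\end{lemma}

\begin{proof}
\emph{1. The solution for $h=\infty$.} Let $\rho=(4/(3\pi))^{1/2}$. On the half-disc $\{|w|<1,\ \im w>0\}$ define
\[
Z(w)=\frac{\rho w^2}{\sqrt{1-w^2}},\qquad W(w)=\rho^2\Big(\frac32\operatorname{artanh}w+\frac w{2(1-w^2)}\Big).
\]
The function $g(w)=w(1-w^2)^{-1/4}$ satisfies $\re(wg'/g)=\re(1+w^2/(2(1-w^2)))>0$ on the unit disc. It is therefore starlike and univalent, and it maps $(-1,1)$ onto $\R$. Hence $Z=\rho g^2$ maps the half-disc conformally onto a domain $\Omega$ bounded by $\R_+$ and the curve
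\[
Z(e^{i\theta})=\rho(2\sin\theta)^{-1/2}e^{i(3\theta/2+\pi/4)},\qquad0<\theta<\pi.
\]
Define $U(Z(w))=\im W(w)$ on $\Omega$, $U=0$ on $\R_+$, and $U=\psi_\infty$ elsewhere.

Put $E=|1-w^2|$, and define $\vartheta\in[0,\pi/2]$ by $1-|w|^2=E\sin\vartheta$ and $2\im w=E\cos\vartheta$. Then
\[
\im W=\rho^2\Big(\frac{3\pi}8-\frac{3\vartheta}4+\frac{(1+|w|^2)\cos\vartheta}{4E}\Big).
\]
This is non-negative and vanishes for real $w$. Since $3\pi\rho^2/8=1/2$ and $|Z|^2=\rho^2|w|^4/E$,
\[
\psi_\infty-U=\frac{\rho^2}4\Big(3\vartheta+\frac{2|w|^4-(1+|w|^2)\cos\vartheta}E\Big)\ge\frac{\rho^2}4\big(3\vartheta-(2|w|^2+1)\sin\vartheta\big)\ge0
\]
on $\Omega$, with equality throughout when $|w|=1$.

Differentiation gives $U_x-iU_y=-iW'/Z'=-iz/w^3$, which equals $\bar z$ on the curve. So $U$ is $C^1$ across the curve, with Laplacian $0$ on one side and $2$ on the other. It is also continuous, non-negative and zero on $\R_+$. It is therefore subharmonic on the plane, and $U\in\cU_\infty$.

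For any $u\in\cU_\infty$, the function $(u-U)\circ Z$ is subharmonic on the half-disc and at most $C/|1-w^2|$. Its upper limits are non-positive at all boundary points except possibly the right-angled corners $\pm1$. The Phragm\'en--Lindel\"of principle gives $u\le U$. Hence $U_\infty=U$.

As $w\to0$ we have $\im W\sim2\rho^2\im w$ and $\iota(Z)\sim\sqrt\rho\,\im w$. Thus $\kappa(\infty)=4\rho^3=32/(3\pi)^{3/2}$. The formulas also give $U_\infty(z)\le C\sqrt{|z|}$ for $|z|\le1$, and $|\nabla U_\infty(z)|\le C|z|$ for $|z|\ge1$ off $\R_+$.\medskip

\emph{2. General $h$.} Clearly $0\le U_h\le U_\infty$. The upper semicontinuous regularization of $U_h$ is subharmonic and lies below the continuous functions $\psi_h$ and $U_\infty$. So it belongs to $\cU_h$ and equals $U_h$.

Take a disc about $0$ on which $U_\infty\le1/2$. Poisson modification on a subdisc that avoids $\R_+$ preserves $\cU_h$, because $\psi_h\ge1/2$. So $U_h$ is harmonic on the slit disc. The function $s\mapsto U_h(s^2)$ is then harmonic on an upper half-disc and tends to zero on its diameter. By reflection, $U_h(s^2)/\im s$ has a limit at $0$. This proves (1).

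If $h<\infty$ and $s\ge0$, then $U_h(\cdot+s)/(1+h)\in\cU_\infty$. Taking $s=x^+$ gives $U_h(z)\le(1+h)U_\infty(z-x^+)$. Since $|z-x^+|=d(z)$, part (2) follows.\medskip

\emph{3. Bounds and continuity.} Monotonicity is clear. Off $\R_+$ write $z=\iota^2(s+i)^2$ with $s$ real. The quantity $d^2/2+\re(z^2)/6$ equals $\frac23\iota^4(1+s^4)$ if $|s|\le1$, and is at least $\frac43\iota^4$ otherwise. Also $\frac12+\frac23\iota^4\ge\frac{2\sqrt2}3\iota$ by the arithmetic--geometric mean inequality. Thus the subharmonic function $\frac{2\sqrt2}3\iota(z)-\re(z^2)/6$ lies in $\cU_0$, and $\kappa(0)\ge8/9$.

For $h<h'<\infty$ we have $\psi_{h'}\le(1+h'-h)\psi_h$, which gives continuity at finite $h$. For continuity at infinity, fix $\varepsilon\in(0,1)$ and a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
\[
u(z)=(1-\varepsilon)\chi(L^{-1}\log|z|)U_\infty(z)+\varepsilon y^2/2.
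\]
The bounds on $U_\infty$ and its gradient give $\Delta u\ge\varepsilon-C/L$ in the sense of distributions. So $u$ is subharmonic for large $L$, and then $u\in\cU_h$ for $h\ge e^{2L}$. For such $h$, $\kappa(h)\ge(1-\varepsilon)^2\kappa(\infty)$.
\end{proof}

\section{Proofs of Theoretical Results}

Lemma \ref{testlem} analyses the test (\ref{test}), Lemma \ref{constr} constructs the optimal $F$, and Lemma \ref{priors} constructs the least favorable priors. The theorems are proved afterwards. As the argument of a function of one variable, $c$ denotes a real number.

\subsection{Size and Power of the Test Procedure}

\begin{lemma}\label{testlem}
Assume [V], [F1], [F2] and $K\to\infty$. Let $\Theta_m$ be the set of vectors with at most $6mp$ elements exceeding $1$, and put $F^\flat(c)=\max\{F(c),-\Lambda e^{|c|}\}$. The rejection probability of (\ref{test}) tends to $0$ uniformly over null vectors in $\Theta_m$. It tends to $1$ uniformly over vectors in $\Theta_m$ with $\sum_jF^\flat(c_j)\le-K\Lambda\sqrt p$.
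\end{lemma}

\begin{proof}
By scaling take $\Lambda=1$. For square-integrable functions $g_j$,
\begin{equation}
\operatorname{Var}\sum_jg_j(X_j)\le\lambda'\sum_jEg_j(X_j)^2. \label{var}
\end{equation}
To see this, expand each $g_j$ in normalized Hermite polynomials of $X_j-c_j$. Different degrees are uncorrelated. Degree $k\ge1$ has covariance matrix $(V_{ij}^k)$, whose eigenvalues are at most $\lambda'$ by the Schur product theorem.

The mean value property gives $Ef(X_j)=\iint F(c_j+s+iy)\phi(s)\phi(y)\,ds\,dy=F(c_j)$. By [F2], $|f(s)|\le Cm^{-1/2}$ for $s\ge0$. Next write $f(s)=(i\sqrt{2\pi})^{-1}\int F(z)e^{(z-s)^2/2}dz$ along $\re z=s$, and move the contour to $\re z=s/(1+\gamma)$. This gives
\[
|f(s)|\le Ce^{\omega s^2}\text{ for all real }s,\qquad\omega=\gamma/(2+2\gamma)<1/4.
\]
Using the first bound when $c_j>1$ and the second otherwise, we find $\sum_jEf(X_j)^21\{X_j\ge0\}\le Cp$ on $\Theta_m$. Hence
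\begin{equation}
\operatorname{Var}Q_2\le C(p+EQ_1). \label{varQ}
\end{equation}

We next bound the effect of truncation. Let $P_j=P(X_j<-r)$ and $\mu_j=Ef(X_j)1\{X_j\ge-r\}$. The function $e^{\omega s^2}\phi(s-c_j)$ is proportional to a normal density with mean $c_j/(1-2\omega)$ and variance at most $2$. Its integral over the side of $-r$ away from that mean is at most
\[
\sqrt\pi\,p^{2\omega}\phi(r+c_j)\le\sqrt\pi\,p^{2\omega}(1+r)(P_j+1/p).
\]
Here we used Mills' inequality for $c_j<0$ and $\phi(r)\le1/p$ for $c_j\ge0$.

If $c_j\ge-(1-2\omega)r$, a constant times this expression bounds $|\mu_j-F(c_j)|$. If $-2r\le c_j<-(1-2\omega)r$, it bounds $|\mu_j|$ instead. In that case also $F^\flat(c_j)\ge-e^{2r}=-p^{o(1)}$, and $P_j\ge\Phi(-2\omega r)\ge p^{-2\omega}$ for large $p$. Thus, uniformly over $c_j\ge-2r$,
\begin{equation}
\mu_j\le F^\flat(c_j)+p^{2\omega+o(1)}(P_j+1/p). \label{bias}
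\end{equation}

Under $H_0$ we have $EQ_0\le p\Phi(-r)\to0$, $EQ_1\le Cp$ and $EQ_2\ge-o(\sqrt p)$. The size claim follows from (\ref{varQ}) and the Markov and Chebyshev inequalities.

For power, consider four cases. If some $c_j<-2r$, then $P(Q_0\ge1)\ge\Phi(r)$. If $\sum_jP_j\ge r$, then (\ref{var}) gives $P(Q_0=0)\le\lambda'/r$. If $EQ_1\ge2Kp$, then $\operatorname{Var}Q_1\le Cp\,EQ_1$, because each summand is at most $Cp^{4\omega}$; so $P(Q_1\le Kp)\le C/K$. In the remaining case, (\ref{bias}) gives $EQ_2\le-K\sqrt p+o(\sqrt p)$ and (\ref{varQ}) gives $\operatorname{Var}Q_2\le CKp$. So $P(Q_2\ge-K\sqrt p/2)\le C/K$.
\end{proof}

\subsection{Construction of the Optimal Function}

We use the following case of H\"ormander (1965, Theorem 2.2.1$'$). Let $\Xi$ be subharmonic on the plane with $\Delta\Xi\ge\varepsilon>0$ in the sense of distributions. If $\int|g|^2e^{-\Xi}<\infty$, then the equation $\bar\partial E=g$ has a solution with $\int|E|^2e^{-\Xi}\le(8/\varepsilon)\int|g|^2e^{-\Xi}$.

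\begin{lemma}\label{constr}
Fix $h<\infty$, $\sigma\in(0,1)$ and $\eta\in(0,1/10]$. Put $\bar a^2=\sigma\kappa(h)\ell^{3/2}$ and $\psi(z)=\ell\psi_h(z/\sqrt\ell)$. There are $\gamma\in(0,1)$ and $C$ such that the following holds for all large $\ell$. Whenever $A,B\ge0$ satisfy
\begin{equation}
\sqrt A\cosh v+2\sqrt B\,v\sinh v\ge2v\quad\text{for all }v\ge0, \label{AB}
\end{equation}
there is an entire $F$ satisfying [F1], $|F|\le C(A+B)e^{\gamma\psi}$, and
\begin{equation}
F(c)\le(1+\eta)A/\bar a^2+(1+\eta^3)Bc-c^-\quad\text{for all real }c. \label{maj}
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. A local model.} Put $L=\sqrt A+\sqrt B$. Taking $v=1$ in (\ref{AB}) and applying Cauchy--Schwarz gives $A+B\ge1/2$. Define the entire function
\[
k(\xi)=\sqrt A\,\frac{\sin(\sqrt\xi/2)}{\sqrt\xi}+\sqrt B\cos(\sqrt\xi/2).
\]
For $\xi\ge0$, Cauchy--Schwarz gives $\xi k^2\le A+B\xi$. For $\xi=-4v^2$ we have $k\ge L/2$ and, by (\ref{AB}),
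\begin{equation}
\xi k(\xi)^2=A+B\xi-(\sqrt A\cosh v+2\sqrt B\,v\sinh v)^2\le A+B\xi-|\xi|. \label{model}
\end{equation}
Choose $\varepsilon>0$ with $\sqrt\sigma(1+2\varepsilon)<1-4\varepsilon$, and let $q(\xi)=\big(\sin(\varepsilon\sqrt\xi/4)/(\varepsilon\sqrt\xi/4)\big)^4$. For some $\varepsilon_1>0$,
\begin{equation}
|q(\xi)|\le1-\varepsilon_1\min(\xi,1)\ \text{ for }\xi\ge0,\qquad q(\xi)\ge1+\varepsilon_1|\xi|\ \text{ for }\xi\le0. \label{damp}
\end{equation}
The entire function $G(z)=k(\bar a^2z)q(\bar a^2z)$ satisfies
\begin{equation}
|G(z)|^2\le CL^2(1+\bar a^2|z|)^{-4}e^{(1+2\varepsilon)\bar a\,\iota(z)}. \label{G}
\end{equation}

\emph{2. Reducing its growth.} Let $\Xi(z)=(1-4\varepsilon)\ell U_h(z/\sqrt\ell)+\varepsilon y^2/2$. Then $\Delta\Xi\ge\varepsilon$ and $\Xi\le(1-3\varepsilon)\psi$. By Lemma \ref{ext}(1) there is a fixed $\varepsilon_2>0$ such that $(1+2\varepsilon)\bar a\,\iota(z)\le\Xi(z)$ for $|z|\le2\varepsilon_2\sqrt\ell$. Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in this disc, equal to $1$ for $|z|\le\varepsilon_2\sqrt\ell$, and with $|\nabla\chi|\le C/\sqrt\ell$.

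By (\ref{G}), $\int|G\bar\partial\chi|^2e^{-\Xi}\le CL^2\ell^{-8}$. So there is $E$ with $\bar\partial E=G\bar\partial\chi$ and $\int|E|^2e^{-\Xi}\le CL^2\ell^{-8}$. The function $G_1=\chi G-E$ is entire, and $\int|G_1|^2e^{-\Xi}\le CL^2$. On the unit disc about $z$, $\psi$ is at most $(1+\varepsilon)\psi(z)+C$. The mean value inequality therefore gives
\begin{equation}
|G_1|^2\le CL^2e^{(1-2\varepsilon)\psi}. \label{G1}
\end{equation}

Fix $\xi_0>0$ such that $\eta\sinh^2(\eta\sqrt\xi)\ge4\xi$ for $\xi\ge\xi_0$. Consider a disc of radius $2/\bar a^2$ about a real $c\ge-\xi_0/\bar a^2$. On it $\Xi\le C$ by Lemma \ref{ext}(2), and $|(1-\chi)G|\le CL\ell^{-4}$ by (\ref{G}). So the entire function $G_1-G=-E-(1-\chi)G$ has $L^2$ norm at most $CL\ell^{-4}$ on this disc. On the concentric disc of half the radius, its modulus is at most $CL\bar a^2\ell^{-4}\le CL\ell^{-5/2}$.

Replace $G_1$ by $(G_1(z)+\overline{G_1(\bar z)})/2$, and subtract a constant so that $G_1(0)=G(0)$. This preserves (\ref{G1}) and makes $G_1$ real on $\R$. Using Schwarz's lemma near $0$, we obtain
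\begin{equation}
|G_1(c)-G(c)|\le CL\ell^{-5/2}\min(|\xi|,1)\qquad\text{for }\xi=\bar a^2c\ge-\xi_0. \label{err}
\end{equation}

\emph{3. The function $F$.} Define
\[
F(z)=(1-e^{-z})G_1(z)^2+\eta(A+B)\bar a^{-2}\sin^2(\eta\bar a\sqrt z).
\]
Condition [F1] is clear. Since $\psi\ge(\ell+d^2)/2$, we have $|1-e^{-z}|\le Ce^{\varepsilon\psi}$ and $|\sin^2(\eta\bar a\sqrt z)|\le e^{2\eta\bar a\sqrt d}\le e^{\psi/2}$. The growth bound follows with $\gamma=1-\varepsilon$.

To verify (\ref{maj}), let $T_1$ and $T_2$ be $\bar a^2$ times the two terms of $F(c)$, and put $\xi=\bar a^2c$. For all real $\xi$ we have $T_2\le\eta A+\eta^3B\xi$.

If $\xi\ge0$, then $\bar a\sqrt{1-e^{-c}}\le\min(\bar a,\sqrt\xi)$ and $L\min(\bar a,\sqrt\xi)\le2\bar a\sqrt{A+B\xi}$. So (\ref{err}) and (\ref{damp}) give, for large $\ell$,
\[
\sqrt{T_1}\le\sqrt{A+B\xi}\,\big(|q(\xi)|+C\bar a\ell^{-5/2}\min(\xi,1)\big)\le\sqrt{A+B\xi}.
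\]
If $-\xi_0\le\xi<0$, the same two displays give $G_1(c)\ge k(\xi)>0$. Since $1-e^{-c}\le c$, we get $T_1\le\xi k(\xi)^2$, and (\ref{model}) applies. If $\xi<-\xi_0$, then $T_1\le0$ and $T_2\le-4(A+B)|\xi|\le-(1+2B)|\xi|$. In each case (\ref{maj}) follows.
\end{proof}

\subsection{Construction of the Priors}

\begin{lemma}\label{priors}
There is an absolute constant $C_0$ with the following property. Let $b,D,v>0$, $m\in(0,1]$ and $w\in(0,1)$ satisfy $w(\cosh^2v+(b/m)\sinh^2v)<1$. Put
\[
\tilde\psi(z)=\tfrac12\min\{(|z|+2)^2,\ \log(1/m)+(d(z)+2)^2\}.
\]
Suppose that $u(-b)\le2v$ for every subharmonic $u$ on the plane with $u\le0$ on $\R_+$ and $u\le\log(C_0(1+m/D))+\tilde\psi$. Let $\nu$ be the unit mass at $0$ plus $m$ times the standard exponential law. Then there are finitely supported probability measures $\pi_0$ and $\pi$ on $\R_+$ such that $\pi_1=w\delta_{-b}+(1-w)\pi$ satisfies
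\begin{equation}
-wb+(1-w)\int(c+c^2)\,d\pi\le m\qquad\text{and}\qquad\int\frac{((\pi_1-\pi_0)*\phi)^2}{\nu*\phi}<D^2. \label{pri}
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. Separation.} Suppose not. As $(\pi_0,\pi)$ ranges over pairs obeying the first inequality in (\ref{pri}), the functions $((\pi_1-\pi_0)*\phi)/(\nu*\phi)$ form a convex subset of $L^2(\nu*\phi)$ at distance at least $D$ from the origin. So there is a real $f$ of unit norm such that the entire function $F(z)=\int f(s)\phi(s-z)\,ds$ satisfies $\int F\,d(\pi_1-\pi_0)\ge D$ for all such pairs.

In particular $F$ is bounded above on $\R_+$. The function $G=\sup_{\R_+}F-F$ is non-negative on $\R_+$, and
\[
wG(-b)+(1-w)g(x_0)\le-D,\qquad x_0=\frac{m+wb}{1-w},
\]
where $g(x)$ is the supremum of $\int G\,d\pi$ subject to $\int(c+c^2)\,d\pi\le x$. The function $g$ is non-negative, non-decreasing and concave on $\R_+$. It is finite at $x_0>0$, hence everywhere. Let $A+Bx$ be a supporting line at $x_0$. Then $A,B\ge0$, $G(c)\le A+B(c+c^2)$ on $\R_+$, and
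\[
wG(-b)+(1-w)A+B(m+wb)\le-D.
\]
In particular $G(-b)<0$.

Put $Y(z)=A+Bz-e^{-z}G(z)$ and $B'=B+D/(2m)$. Choose $A'\in(A,A+D/2]$ so that $b'=A'/B'$ differs from $b$. From $(1+c)e^{-c}\le1$ and $e^bG(-b)\le G(-b)$ we get
\begin{equation}
0\le Y(c)\le A'+B'c\ \text{ on }\R_+,\qquad wY(-b)\ge A'+B'm. \label{Y}
\end{equation}

\emph{2. Growth.} For real $c$, Cauchy--Schwarz gives $|F(z)|^2\le e^{|z-c|^2}\int f(s)^2\phi(s-c)\,ds$. Since $f$ has unit norm, the last integral is at most $1$ at $c=0$, and at most $e^{x^++1}/m$ at some $c\in[x^+,x^++1]$. Hence $|e^{-z}F(z)|\le Ce^{\tilde\psi}$. Also $|e^{-z}|\le e^{\tilde\psi}$.

Using Schwarz's lemma for $|z|\le1$, we obtain $|e^{-z}(F(z)-F(0))|\le C|z|e^{\tilde\psi}$ for all $z$. Since $0\le G(0)\le A$ and $1\le2mB'/D$, it follows that
\begin{equation}
|Y(z)|\le C(1+m/D)(A'+B'|z|)e^{\tilde\psi(z)}, \label{Yg}
\end{equation}
with $C$ absolute.\medskip

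\emph{3. A Bernstein-type inequality.} Let $J(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of the complement of $[-1,1]$, extended by zero. It is continuous and subharmonic, $J(\zeta)\le\log(2|\zeta|+1)$, and $|\zeta|\le\cosh J(\zeta)$ for real $\zeta$. With $\re\sqrt{-z}\ge0$, define
\[
\zeta(z)=\frac{2Y(z)}{A'+B'z}-1,\qquad\Gamma(z)=\log\frac{|\sqrt{-z}+\sqrt{b'}|^2}{|z+b'|},\qquad u=\max\{J\circ\zeta-\Gamma,\,0\}.
\]
Off $\R_+\cup\{-b'\}$ the function $\Gamma$ is harmonic, so $u$ is subharmonic there. By (\ref{Y}), $u$ is continuous and zero at points of $\R_+$, so it satisfies the sub-mean inequality at those points too.

Since $|\sqrt{-z}+\sqrt{b'}|^2\ge|z|+b'$, (\ref{Yg}) gives
\[
u(z)\le\log\Big(3+\frac{4|Y(z)|}{A'+B'|z|}\Big)\le\log(C_0(1+m/D))+\tilde\psi(z)
\]
for an absolute $C_0$. In particular the singularity at $-b'$ is removable. By hypothesis, $u(-b)\le2v$. Therefore
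\[
\frac{2Y(-b)}{B'}=(b'-b)(1+\zeta(-b))\le b'-b+|b'-b|\cosh(2v+\Gamma(-b))=2\big(\sqrt{b'}\cosh v+\sqrt b\sinh v\big)^2.
\]
By Cauchy--Schwarz, $Y(-b)\le(A'+B'm)(\cosh^2v+(b/m)\sinh^2v)$. This is less than $(A'+B'm)/w$, contradicting (\ref{Y}).
\end{proof}

\subsection{Proof of Theorem 1}

The power function $\beta$ is real analytic, and the hypotheses give $\beta(0)=\alpha$. Let $P$ be the non-zero homogeneous term of lowest degree in the Taylor series of $\beta-\alpha$ at $0$. Outside the null set $\{P=0\}$, the test is unbiased in direction $c$ exactly when $P(c)>0$.

Choose a core $c$ with $P(c)\ne0$. Then $P(c)>0$, whereas $P(-c)\le0$ because $-c$ satisfies $H_0$. So $P$ has odd degree, which proves (1). By (1), a convex cone of unbiased directions is not all of $\R^p$, so it lies in some half-space $\{\theta'c\le0\}$. If it contains the core directions, then $\theta\ge0$.

\subsection{Proof of Theorem 3}

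By passing to subsequences we may assume that $h_p$ converges in $[0,\infty]$.

\subsubsection*{1. Upper Bound}

By Lemma \ref{ext}(3) we can fix a finite $h$ with $h\le h_p$ for large $p$, together with $\sigma$ and $\eta$, so that $\bar a^2=\sigma\kappa(h)\ell^{3/2}$ eventually satisfies $(1+\eta)a^2/\bar a^2\le1+\delta/2$. Put $x=\bar a^2\tau/p$.

By (\ref{nstar}), the curve
\[
v\longmapsto\sqrt{H(x)}\,\Big(\frac{\cosh v}{2v},\ \frac{\sinh v}{\sqrt x}\Big),\qquad v>0,
\]
avoids the open unit disc. Both coordinates are non-negative and convex in $v$. So the points that dominate some point of the curve form a convex set that also avoids the disc. By separation, there is a non-negative unit vector $(s_1,s_2)$ whose inner product with every point of the curve is at least $1$.

Then $A=s_1^2H(x)$ and $B=s_2^2H(x)/x$ satisfy (\ref{AB}). With the convention $B\tau=0$ when $\tau=\infty$,
\begin{equation}
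pA/\bar a^2+B\tau\le(p/\bar a^2)H(x)\le(a^2/\bar a^2)\,n^*(\tau). \label{cost}
\end{equation}

Take $F$ from Lemma \ref{constr}. Since $h\ell\le\log(\sqrt p/t)$, it satisfies [F2] with $m=t/\sqrt p$ and $\Lambda=C(A+B)t^\gamma$. For large $p$ the right side of (\ref{maj}) exceeds $-\Lambda e^{|c|}$, so it also bounds $F^\flat$. On $\cA(n,\tau)$, (\ref{maj}) and (\ref{cost}) therefore give
\[
\sum_jF^\flat(c_j)\le(1+\delta/2)n^*(\tau)-n\le-\delta n^*(\tau)/2.
\]
Moreover (\ref{cost}) implies $n^*(\tau)\ge(A+B)t\sqrt p/a^2$, so $K=\delta n^*(\tau)/(2\Lambda\sqrt p)\to\infty$. By Lemma \ref{testlem}, both error probabilities of the resulting test vanish uniformly on $\Theta_m$. If $\tau\ge p$, then $\Theta_m=\R^p$ and we use this test.

If $\tau<p$, then $mp=\tau$ and we need a second test. Build it from $F_1(z)=1-e^{-z}$, which satisfies [F1] and [F2] with parameters $(\gamma,m,\Lambda)=(1/2,1,6)$, and take $K=t/6$. We have $F_1^\flat(c)\le c-e^{-1}1\{c>1\}$. So on $\cA(n,\tau)\setminus\Theta_m$,
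\[
\sum_jF_1^\flat(c_j)\le\tau-6\tau/e\le-t\sqrt p.
\]
By Lemma \ref{testlem}, the second test has vanishing size on all of $H_0$ and power tending to one on this set.

Now reject if the second test rejects, or if the first rejects and $e_p'X\le2\tau$. The event $e_p'X\le2\tau$ has probability tending to one on $\cA(n,\tau)$. It has probability tending to zero at null vectors outside $\Theta_m$, since those have $e_p'c>6\tau$. This proves part (1).

\subsubsection*{2. Lower Bound}

First let $V=I$. We may assume $\tau\le p$, since otherwise $\cA(n,p)\subset\cA(n,\tau)$ and $n^*(p)\sim n^*(\tau)$. Fix $\sigma<1$ with $\sigma^2>1-\delta$. Let $v$ attain $H(a^2\tau/p)$. Then $v\le2$, because both terms in (\ref{nstar}) increase beyond $2$. Put
\[
m=\frac{\sigma\tau}p,\qquad b=\frac{4\sigma v^2}{a^2},\qquad w=\frac\sigma{\cosh^2v+(b/m)\sinh^2v},\qquad D=\frac1{\ell\sqrt p}.
\]
Then $b\to0$ and $pwb=\sigma^2n^*(\tau)$.

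We check the hypothesis of Lemma \ref{priors}. By Lemma \ref{ext}(3), fix $h\in[0,\infty]$ and $\varepsilon>0$ such that eventually $h\ge h_p$ and $(1+2\varepsilon)^2\sigma\kappa(h)\le\kappa(h_p)$. Since $\log(1+m/D)=\ell/2+O(\log\ell)$, for large $p$ we have
\[
\log(C_0(1+m/D))+\tilde\psi(z)\le(1+\varepsilon)\,\ell\,\psi_h(z/\sqrt\ell)\quad\text{for all }z.
\]
Any $u$ in that hypothesis therefore satisfies
\[
u(-b)\le(1+\varepsilon)\ell\,U_h(-b/\sqrt\ell)\le(1+2\varepsilon)\sqrt{\kappa(h)}\,\ell^{3/4}\sqrt b\le2v.
\]

Take $\pi_0$ and $\pi_1$ from Lemma \ref{priors}. Let $\pi_i'$ be $\pi_i+\nu/\ell$, normalized to a probability measure. Then $\pi_0'$ is supported on $\R_+$, and the $\chi^2$ divergence of $\pi_1'*\phi$ from $\pi_0'*\phi$ is at most $\ell D^2=1/(\ell p)$. Draw the $c_j$ independently from $\pi_0'$ or from $\pi_1'$. The two resulting laws of $X$ have $\chi^2$ divergence at most $e^{1/\ell}-1\to0$. So every level $\alpha$ test has average power at most $\alpha+o(1)$ under the second prior.

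Under that prior, $N(c)$ is $b$ times a binomial variable and has mean $(\sigma^2+o(1))n^*(\tau)\to\infty$. Hence $N(c)\ge n$ with probability tending to one. By (\ref{pri}), $e_p'c$ has mean at most $\sigma(1+1/\ell)\tau$ and variance $O(p)$. Hence $e_p'c\le\tau$ with probability tending to one. The prior thus concentrates on $\cA(n,\tau)$, and $\Pi(\cA(n,\tau))\le\alpha+o(1)$. The constant test gives $\Pi\ge\alpha$.

For general $V$, let $X^0\sim N(c,I)$ and add an independent $N(0,V-\lambda I)$ vector to $\sqrt\lambda X^0$. The result has law $N(\sqrt\lambda c,V)$. If $c\in\cA(n/\sqrt\lambda,\tau)$, then $\sqrt\lambda c\in\cA(n,\tau)$. So part (2) follows from the case $V=I$.

\subsection{Proof of Theorem 2}

In part (1), the sum test or the constant test attains the stated limit. For the converse we may assume $t_0\le0$, since $\cA(n,0)\subset\cA(n,\tau)$ when $\tau>0$. Fix $\eta>0$ and put
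\[
c=c^0+b\epsilon,\qquad c^0=(t_0-\eta)Ve_p\big/\sqrt{e_p'Ve_p},\qquad b=\max\{4n/p,\ p^{-1/3}\},
\]
where $\epsilon$ is a vector of independent fair signs. We have $b=o(p^{-1/4})$ and $\sum_j|c_j^0|=O(\sqrt p)$. So with probability tending to one, $N(c)\ge bp/4\ge n$ and $e_p'c\le\tau$.

The $\chi^2$ divergence of the mixture of the laws $N(b\epsilon,\lambda I)$ from $N(0,\lambda I)$ is $\cosh^p(b^2/\lambda)-1\to0$. Adding an independent $N(c^0,V-\lambda I)$ vector shows that the marginal law of $X$ is within $o(1)$ of $N(c^0,V)$ in total variation. By the Neyman--Pearson lemma for $0$ against $c^0$, average power is at most $\Phi(z_\alpha-t_0+\eta)+o(1)$. Now let $\eta\downarrow0$.

For part (2), choose $\tau'=t\sqrt p$ with $t\to\infty$ so slowly that $t\le\sqrt p$ and $n\ge2p^{3/4}\sqrt t$. For large $p$ we have $\tau\le\tau'$ and $n\ge2n^*(\tau')$. Theorem 3(1) applies.

\subsection{Proof of Theorem 4}

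(1) Put $n=s\sqrt p$. On $\cB(n,R)$ we have $e_p'c\le-(1-R)n$, so the sum test attains the limit. Conversely, fix $\eta\in(0,1)$ and put $n'=(1+\eta)n$ and $R'=(1-\eta)R$. Let the $c_j$ independently equal $-2n'/p$ or $2R'n'/p$ with equal probability. Then $c\in\cB(n,R)$ with probability tending to one. This prior has the form $c^0+b\epsilon$ with $c^0=-(1-R')n'e_p/p$ and $b=O(p^{-1/2})$. The argument for Theorem 2 bounds average power by $\Phi(z_\alpha+(1-R')(1+\eta)s)+o(1)$. Let $\eta\downarrow0$.\medskip

(2) Since $\cB(n,1)=\cA(n,0)$, this is Theorem 2 with $t_0=0$.\medskip

(3) Put $n_0=p/(\kappa(0)(\log p)^{3/2})$. For fixed $x\in(0,\infty]$ and $\tau=xn_0$, we have $\ell\sim\log p$ and $h_p\to0$. Hence $n^*(xn_0)\sim H(x)n_0$. Rearranging (\ref{nstar}) shows that $y-H((R-1)y)$ has the same sign as $y-M(R)$.

If $y<M(R)$, apply Theorem 3(2) to $\cA(yn_0,(R-1)yn_0)$, which is contained in $\cB(yn_0,R)$. If $y>M(R)$, continuity of $H$ provides a finite grid $y=y_0<\dots<y_k$ with $y_k>H(\infty)$ and $y_i>H((R-1)y_{i+1})$ for $i<k$. The sets $\cA(y_in_0,(R-1)y_{i+1}n_0)$ and $\cA(y_kn_0,\infty)$ cover $\cB(yn_0,R)$. Reject if any of the corresponding $k+1$ tests from Theorem 3(1) rejects.

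\subsection{Proof of Theorem 5}

For large $t$, Young's inequality gives $|F(z)|\le4e^{a_0\sqrt{d(z)}}\le4t^{3/4}e^{d(z)^2/4}$. So [F1] and [F2] hold with $\gamma=1/2$ and $m=1$. For real $c$,
\[
F(c)\le\min\{c,\,4/a_0^2\}-a_0^2(c^-)^2/12,
\]
and for large $t$ the right side exceeds $-\Lambda e^{|c|}$. On $\cA(n,\tau)$, Cauchy--Schwarz then gives
\[
\sum_jF^\flat(c_j)\le\min\{\tau,4p/a_0^2\}-\frac{a_0^2n^2}{12p}\le-\min\{\tau,4p/a_0^2\}\le-\frac{t\sqrt p}{a_0^2}.
\]
The last term is below $-K\Lambda\sqrt p=-4t^{7/8}\sqrt p$ for large $t$. Lemma \ref{testlem} completes the proof.

\end{document}
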